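# On minimising the ratio of a convex polynomial of fixed degree to an affine function with poly(m, n, log log 1/ε) linear programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper the ratio of a polynomial of fixed degree, convex on $R^n$, to a positive affine function is minimised over a polytope with $m$ constraints. It is proved that a feasible solution of relative error $\varepsilon$ can be found with a number of linear programs and arithmetic operations which is polynomial in $m$, $n$ and $\log\log(1/\varepsilon)$. Operations on real numbers, including square roots, have unit cost. The bound is independent of the data and needs no nondegeneracy assumption. A corresponding theorem, using no linear programs, is proved for unconstrained convex polynomials of fixed degree. The dependence on $\varepsilon$ is optimal up to a polynomial.

**Keywords.** Fractional programming; convex polynomials; linear programming; arithmetic complexity.

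## 1. Introduction

In this paper it is determined, up to a polynomial, how the cost of reducing a fractional program to linear programming depends on the accuracy. The numerator is a convex polynomial of fixed degree, the denominator is affine and the feasible set is a polytope.

When the numerator is affine, one linear program is enough. Charnes and Cooper [3] obtained it by a change of variables, while Dinkelbach [6] replaced the ratio by a parametric family of problems. Seshan [16] showed that these two devices lead to the same dual, and expressed optimality by linear inequalities alone. It is natural to ask how much linear programming is needed when the numerator is nonlinear.

For separable convex quadratic objectives, Végh [19] gave a strongly polynomial algorithm on networks. Cui, Li and Miao [4] gave an exact algorithm whose operation count depends only on the encoding length of the integer constraint matrix. In higher degree the optimum is usually irrational. Hochbaum [8], using a theorem of Renegar [12], showed that a dependence on the accuracy $\varepsilon$ is then unavoidable. This lower bound is only of order $\log\log(1/\varepsilon)$.

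The upper bounds known to me are of two kinds. The ellipsoid method [7,10], the algorithm of Slot, Steurer and Wiedmer [17] for convex polynomial programs, and Nesterov's methods for convex quartics [11] have bounds which grow at least like $\log(1/\varepsilon)$. Renegar [13] attains $\log\log(1/\varepsilon)$, but at a cost exponential in $n$. Ye [20] combined the two advantages for a quadratic function on a ball. Newton's method combines them only near a nondegenerate solution, in a neighbourhood which depends on the data.

The present paper combines them globally, in the unit cost model and with calls to linear programming. Two ideas are used. The first is that at most scales a convex polynomial nearly satisfies an Euler identity. Such an identity can be found by linear least squares, and it locates the minimum very accurately. The second is to extrapolate the logarithms of bounds on the optimal slacks and dual variables. This extrapolation can fail only a few times.

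Some ingredients have earlier sources. Inequalities like those of Lemma 1 are due to Bruna, Nagel and Wainger [2]. Weighted homogeneous principal parts of convex functions were studied by Schulz [15]. The interpolation in Lemma 4 is a case of the convexity used by Kempf and Ness [9]. The functions $\mu_j$ of §4 are the nonlinear form of the max central path of Allamigeon et al. [1]. Look-ahead steps, on the ordinary scale, were used in Dinkelbach's method by Dadush et al. [5].

In the last section the lower bound is verified for the model used here.

## 2. The problem and the main theorems

Consider the problem

(P1) Minimise $f(x)=p(x)/q(x)$ subject to $Ax\le b$,

where $A$ is an $(m\times n)$ matrix and all data are real. Assume that

- $S=\{x: Ax\le b\}$ is nonempty and bounded;
- $p$ is a polynomial of degree at most $d$, convex on $R^n$ and given by its coefficients;
- $q$ is affine and positive on $S$.

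The integer $d\ge2$ is fixed throughout. Put $\lambda^*=\min_S f$ and $\Omega=\max_S f-\lambda^*$. Logarithms are to base 2, and $\varepsilon=2^{-\Lambda}$ with an integer $\Lambda\ge2$.

An *operation* is an addition, subtraction, multiplication, division, square root or comparison. An *LP call* returns an optimal vertex of a linear program over a polytope, or reports that the polytope is empty. The *cost* of a computation is the number of operations and calls, including the work of writing down the linear programs.

**Theorem 1 (No constraints)**

Let $F$ be a convex polynomial on $R^n$ of degree at most $d$. Suppose that its coefficients are at most $2^\Lambda$ in absolute value and that it has a minimiser of norm at most $2^\Lambda$. Then a point $x$ with $F(x)\le\min F+2^{-\Lambda}$ can be computed, without LP calls, at a cost polynomial in $n$ and $\log\Lambda$.

**Theorem 2 (Fractional programs)**

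Under the assumptions on (P1), a point $x\in S$ with $f(x)\le\lambda^*+\varepsilon\Omega$ can be computed at a cost polynomial in $m$, $n$ and $\log\log(1/\varepsilon)$.

The following conventions are used. The letter $C$ denotes a constant depending only on $d$. The letter $k$ denotes a polynomial in $m,n$ depending only on $d$, and $K$ denotes a number $2^k$. These may change from line to line. They never depend on the data or on $\Lambda$, so they can be built into the algorithms. We write $a\lesssim b$ for $a\le Kb$.

Increasing $\Lambda$ by a polynomial in $m,n$ is harmless, so we assume $K\le2^\Lambda$. A computation is *cheap* if its cost is polynomial in $m,n,\log\Lambda$. The unit ball is denoted by $B$.

Four standard facts are needed.

**(a)** For a polynomial of degree at most $d$, the largest coefficient in absolute value, the maximum modulus on $B$ and the mean modulus on $B$ agree within a factor $K$. Here $B$ may be replaced by any body between $B/K$ and $KB$.

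**(b)** If a convex body $Z$ contains an ellipsoid $E$ centred at $0$ and $\operatorname{vol}Z\lesssim\operatorname{vol}E$, then $Z\subset KE$. To see this, join a point of $Z$ to a central section of $E$.

**(c)** With $O(n)$ LP calls one can find the affine hull of a polytope $Y$, and affine coordinates on it in which $B\subset Y\subset KB$.

Indeed, start with a point $y_0\in Y$. Repeatedly take a linear function which is constant on the points chosen so far and independent of the equations found so far. Maximise and minimise it on $Y$. If it is constant on $Y$, record the equation. Otherwise choose a point where it differs most from its value at $y_0$, and scale that difference to 1. In the resulting coordinates $Y$ lies in the cube $[-1,1]^{\dim Y}$ and contains a known simplex of volume at least $1/n!$.

**(d)** Let $Y$ be a ball or a polytope with $B\subset Y\subset KB$. Let $f$ be as in (P1), with $q>0$ on $Y$, and let $x^*$ minimise $f$ on $Y$. For any prescribed $\sigma=1/K$, the ellipsoid method [7,10] cheaply finds a point of $Y$ where $f$ does not exceed its maximum on $x^*+\sigma(Y-x^*)$. This is the usual volume argument. The gradient cuts are valid because $f$ is pseudoconvex.

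For a convex polynomial $p$ put
$$\Delta(y|x)=p(y)-p(x)-\nabla p(x)\cdot(y-x)\ge0 .$$
Adding an affine function to $p$ does not change $\Delta$.

**Lemma 1.** For all points $x,y,o$ and all real $\sigma$,
$$\Delta(x+\sigma(y-x)\,|\,x)\le C\max(\sigma^2,|\sigma|^d)\,\Delta(y|x),\tag{1}$$
$$\Delta(y|x)\le C\big(\Delta(y|o)+\Delta(x|o)\big).\tag{2}$$
In particular $\Delta(o|x)\le C\Delta(x|o)$.

*Proof.* The left side of (1) is a polynomial in $\sigma$ without constant or linear term. On $[0,1]$ it lies between $0$ and $\Delta(y|x)$. Its coefficients are therefore at most $C\Delta(y|x)$ in absolute value.

The polynomial $\phi(\sigma,\tau)=\Delta(o+\sigma(x-o)+\tau(y-o)\,|\,o)$ lies between $0$ and $\Delta(x|o)+\Delta(y|o)$ on the unit triangle. This bounds its coefficients. Now (2) follows from
$$\Delta(y|x)=\phi(0,1)-\phi(1,0)-(\partial_\tau\phi-\partial_\sigma\phi)(1,0).\qquad∎$$

**Lemma 2.** Let $D$ be a polynomial of degree at most $d$ with $D(0)=0$, $\nabla D(0)=0$, $\nabla^2D\succeq2^{-O(\Lambda)}I$ everywhere, and coefficients bounded by $2^{O(\Lambda)}$. Put $Z=\{D\le1\}$. One can cheaply find, without LP calls, a matrix $T$ with
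$$TB\subset Z\subset K\,TB .$$
Consequently the parallelepiped $KT[-1,1]^n$ contains $Z$, and $D\lesssim1$ on it.

*Proof.* We maintain $TB\subset Z$ and reduce $\Gamma=\log(\operatorname{vol}Z/\operatorname{vol}TB)$. A small multiple of the identity gives $\Gamma=O(n\Lambda)$.

Let $H$ be the mean over $y\in B$ of the Hessian of $D(Ty)$. It is positive definite, is computable from the coefficients, and has entries $\lesssim1$. Elimination with the largest diagonal pivot gives $H=L\operatorname{diag}(\delta_i)L^t$. Here $L$ is a row permutation of a unit triangular matrix with entries in $[-1,1]$. Hence $\|L\|,\|L^{-1}\|\lesssim1$ and $\rho_i=\delta_i^{-1/2}\gtrsim1$.

Regard $D$ as a function of $w=L^ty$. The nonnegative polynomial $\partial_i^2D$ has mean $\delta_i$ on $L^tB$. By (a), it is $\lesssim\delta_i$ on $B$. Since the Hessian is positive semidefinite, $|\partial_i\partial_jD|\lesssim1/\rho_i$ on $B$ for all $j$. Every monomial of $D$ has degree at least two. So every monomial containing $w_i$ has a coefficient of modulus $\lesssim1/\rho_i$.

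Let $e$ be the least power of two with $e\ge d$. After the substitution $w_i=\rho_i^{1/e}u_i$ all coefficients are $\lesssim1$, as one sees from the largest $\rho_i$ occurring in each monomial. By convexity,
$$T'=K^{-1}T(L^t)^{-1}\operatorname{diag}(\rho_i^{1/e})$$
satisfies $T'B\subset Z$.

If $w,w'\in Z$, then $0\le D\le1$ on the triangle with vertices $0,w,w'$. Hence $w^t\nabla^2D(w')w\le C$. Averaging over $w'\in L^tB$ gives $\sum\delta_iw_i^2\le C$ on $Z$. Thus $\Gamma\le\sum\log\rho_i+k$, and the new value of $\Gamma$ is at most
$$\Gamma-e^{-1}\textstyle\sum\log\rho_i+k\le(1-1/e)\Gamma+2k .$$
After $O(\log(n\Lambda))$ rounds $\Gamma$ is bounded by a polynomial in $n$. Apply (b), and then (a) for the last assertion. ∎

## 3. Minimisation without constraints

The next lemma turns an approximate Euler identity into an approximate minimiser.

**Lemma 3.** Let $H$ be a strongly convex polynomial and $Y=\{H\le\min H+1\}$. Let $\xi:R^n\to R^n$ be affine and $c\in R$. Suppose that
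$$r=\xi\cdot\nabla H-H+c$$
satisfies $|r|\le\delta<1/2$ on $Y$. Then $\xi$ has exactly one zero $\hat y$, and $H(\hat y)\le\min H+2\delta$.

*Proof.* At the minimiser $y^*$ we have $r(y^*)=c-\min H$. On the boundary of $Y$, therefore,
$$\xi\cdot\nabla H=1+r-r(y^*)>0 .$$
By Brouwer's theorem, the map sending $y\in Y$ to the projection of $y-\xi(y)$ on $Y$ has a fixed point $\hat y$. If $\hat y$ were on the boundary, $-\xi(\hat y)$ would be a nonnegative multiple of $\nabla H(\hat y)$, which is impossible. So $\hat y$ is interior and $\xi(\hat y)=0$. A second zero would give a line of zeros, and this line would meet the boundary of $Y$. Finally,
$$H(\hat y)-\min H=r(y^*)-r(\hat y)\le2\delta.\qquad∎$$

We now show that such identities exist at most scales. Let $F$ be a strongly convex polynomial of degree at most $d$, with minimiser $x^*$. Put
$$G(h)=F(x^*+h)-F(x^*),\qquad Z(t)=\{G\le2^t\},\qquad W(t)=\log\operatorname{vol}Z(t).$$

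**Lemma 4.** There is a concave function $\psi$ on $R$, with right derivative $\psi'\in[0,n]$, which has the following property. Call $t$ *$M$-flat* if
$$\psi'(t-M)-\psi'(t+M)\le1/M .$$
If $M\ge1$ and $t$ is $M$-flat, then

(i) $\psi'(t)$ is within $k/M$ of a multiple of $1/d!$ in $[0,n]$;

(ii) there is a linear map $\xi$ with $|\xi\cdot\nabla G-G|\lesssim2^{t-M/d!}$ on $KZ(t)$.

*Proof.* By (1) and convexity, $-Z(t)\subset CZ(t)$. John's theorem, applied to $Z(t)\cap(-Z(t))$, gives an ellipsoid $E(t)$ centred at $0$ with $E(t)\subset Z(t)\subset KE(t)$.

Let $a<t<b$. Diagonalise $E(a)$ and $E(b)$ simultaneously. Scale the coordinates so that their semi-axes are $2^{r_i(a-t)}$ and $2^{r_i(b-t)}$ for some real numbers $r_i$. Let $E_\tau$ be the ellipsoid with semi-axes $2^{r_i(\tau-t)}$, so that $E_t=B$. In these coordinates write $G=\sum c_\gamma h^\gamma$. By (a),
$$|c_\gamma|\,2^{(\tau-t)\gamma\cdot r}\lesssim2^\tau\tag{3}$$
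for $\tau=a$ and $\tau=b$. The logarithms of both sides are affine in $\tau$, so (3) holds on $[a,b]$. Hence $G\lesssim2^t$ on $E_t$, and $E_t\subset KZ(t)$.

The function $\log\operatorname{vol}E_\tau$ is affine, has slope $\sum r_i$, and is within $k$ of $W$ at $a$ and $b$. So no chord of $W$ lies more than $k$ above $W$. The least concave majorant $\psi$ of $W$ therefore satisfies $W\le\psi\le W+k$. For $u\ge0$ we have $Z(t)\subset Z(t+u)\subset2^uZ(t)$, so the slopes of $\psi$ lie in $[0,n]$.

Now let $t$ be $M$-flat, and take $a=t-M$, $b=t+M$. Flatness gives $\psi(t)\le\frac12(\psi(a)+\psi(b))+1$. Hence $\operatorname{vol}Z(t)\lesssim\operatorname{vol}E_t$, and $Z(t)\subset KB$ by (b).

It follows that $G$ reaches the value $2^t$ on each coordinate axis within distance $K$ of the origin. So for each $i$ some pure power $h_i^{d_i}$, with $2\le d_i\le d$, has a coefficient of modulus $\gtrsim2^t$. Applying (3) to it at $\tau=t\pm M$ gives
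$$|r_i-1/d_i|\le k/M .\tag{4}$$
The slope of the chord of $\psi$ over $[a,b]$ is within $1/M$ of $\psi'(t)$ and within $k/M$ of $\sum r_i$. Together with (4), this proves (i), the multiple being $\sum1/d_i$.

Put $\omega(\gamma)=\sum\gamma_i/d_i$. By (3) at $\tau=t\pm M$ and by (4),
$$|c_\gamma|\lesssim2^{t-M|\omega(\gamma)-1|}.$$
For $\xi(h)=(h_1/d_1,\dots,h_n/d_n)$ we have
$$\xi\cdot\nabla G-G=\sum(\omega(\gamma)-1)c_\gamma h^\gamma .$$
In every nonzero term $|\omega(\gamma)-1|\ge1/d!$. Since $Z(t)\subset KB$, (ii) follows. ∎

**Proof of Theorem 1.** Add $2^{-3\Lambda-1}|x|^2$ to $F$. It suffices to minimise the new polynomial, again called $F$, within $2^{-\Lambda-1}$.

The algorithm keeps a point $x$ and a number $g=2^t$ with $F(x)-\min F\le g$. It starts with $x=0$ and $g=2^{O(\Lambda)}$, and stops when $g\le2^{-\Lambda-1}$. By strong convexity all its points have norm at most $2^{O(\Lambda)}$. One step is as follows.

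1. Apply Lemma 2 to $D(h)=\Delta(x+h|x)/g$, where $\Delta$ is formed from $F$. Put $H(y)=(F(x+Ty)-F(x))/g$. By (2), the set $Y=\{H\le\min H+1\}$ lies in a known ball $KB$. By (2) and (a), $|H|\lesssim1$ on that ball.
2. Choose an affine map $\xi$ and a number $c$ which minimise the sum of squares of the coefficients of $r=\xi\cdot\nabla H-H+c$. This is a linear least squares problem. Let $\delta$ be $K$ times the norm of the coefficient vector of $r$, so that $|r|\le\delta$ on $Y$.
3. If $\delta<1/4$, move to $x+T\hat y$, where $\xi(\hat y)=0$, and replace $g$ by $2\delta g$. This is justified by Lemma 3. Otherwise use (d) to find a point of error at most $g/2$, and halve $g$.

Each step is cheap and lowers $t$ by at least 1.

Suppose that $t$ is $M$-flat. By (2), the map $y\mapsto x-x^*+Ty$ sends $B$ into $KZ(t)$. The map of Lemma 4(ii), written as a vector field in the coordinates $y$, is therefore a candidate in step 2 with residual $\lesssim2^{-M/d!}$. So the step lowers $t$ by at least
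$$\max(1,M/d!-k)\ge M/k_1,\qquad k_1=d!\,(k+1).\tag{5}$$

It remains to count the steps. The values of $t$ are at least 1 apart and $\psi'$ varies by at most $n$. Hence only $O(n)$ of these values are not 1-flat. Fix a power of two $M_0=O(\Lambda)$ so large that, by (5), a step at an $M_0$-flat value is the last one. Every other step has a *class* $M$, namely a power of two below $M_0$ such that $t$ is $M$-flat but not $2M$-flat.

Let $t_1>t_2>\cdots$ be the values in class $M$, and put $N=\lceil2k_1\rceil$. By (5), the interval $[t_{i+2N},t_i]$ contains $[t_{i+N}-2M,\,t_{i+N}+2M]$. Therefore
$$\psi'(t_{i+2N})-\psi'(t_i)>1/(2M).$$
By Lemma 4(i), all the numbers $\psi'(t_i)$ lie in $n\,d!+1$ intervals of length $2k/M$. So the class has at most $2N(n\,d!+1)(4k+1)$ members. There are $O(\log\Lambda)$ classes. ∎

## 4. Minimisation over a polytope

Let $\theta\in(0,1/2]$ be a constant depending only on $d$, to be fixed in Lemma 6. We first prove Theorem 2 under the assumption
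$$1\le q\le1+\theta\quad\text{on }S.\tag{6}$$

By (c), we may assume $B\subset S\subset KB$. After trivial constraints are deleted, the others can be written as
$$z_j(x)=1-a_j\cdot x\ge0,\qquad |a_j|\le1 .$$
If $|a_j\cdot h|\le1$ for all $j$, then $h\in S$. Hence
$$\textstyle\sum_j(a_j\cdot h)^2\gtrsim|h|^2\quad\text{for all }h.\tag{7}$$

Subtract $f(0)q$ from $p$. If the result is zero, $f$ is constant. Otherwise scale $p$ so that its largest coefficient has modulus 1. By (a), $|f|\lesssim1$ on $S$ and $\Omega\gtrsim1$. It is thus enough to make the *error* $f(x)-\lambda^*$ at most $\varepsilon/K$.

Let $x^*$ solve (P1), and put $F=p-\lambda^*q$. On $S$ we have $f-\lambda^*\le F\le2(f-\lambda^*)$. The point $x^*$ minimises $F$ on $S$. The Kuhn–Tucker conditions give dual variables $v_j\ge0$ with
$$F(x)=\textstyle\sum_jv_jz_j(x)+\Delta(x|x^*)\quad\text{for all }x\in R^n.\tag{8}$$

For $g>0$ define
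$$\mu_j(g)=\max\{z_j(x):x\in S,\ F(x)\le g\},\qquad\nu_j(g)=g/\mu_j(g).$$
The segment from $x^*$ to $0$ shows that $\mu_j(g)\gtrsim\min(g,1)$, and clearly $\mu_j(g)\lesssim1$. The function $\mu_j$ is concave, positive and nondecreasing, so $\nu_j$ is nondecreasing too. By the definition and by (8),
$$z_j(x^*)\le\mu_j(g),\qquad v_j\le\nu_j(g).\tag{9}$$

**Lemma 5 (Short step).** Let $x\in S$ and $2^{-O(\Lambda)}\le g\lesssim1$, and let $K_1\lesssim1$ be prescribed. A cheap procedure does one of the following:

- it reports correctly that the error of $x$ exceeds $g$; or
- it returns a point of $S$ of error at most $g/K_1$, and numbers $u_j$ with $\mu_j(g)\le u_j\lesssim\mu_j(g)$.

*Proof.* Apply Lemma 2 to $\Delta(x+h|x)/(2g)+|h|^2/K$, where $K\ge2(\operatorname{diam}S)^2$. This gives a parallelepiped $Q(g)$ which contains $\{y\in S:\Delta(y|x)\le g\}$ and on which $\Delta(y|x)\lesssim g$. Write
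$$p(y)-f(x)q(y)=\ell(y)+\Delta(y|x),$$
where $\ell$ is affine and $\ell(x)=0$. Compute $\zeta=-\min\{\ell(y):y\in S\cap Q(g)\}$ by an LP call.

If the error of $x$ is at most $g$, the left side is at least $-2g$ on $S$. Then $\zeta\le Kg$ for a known $K$. If this inequality fails, make the report.

Suppose that it holds. We show that the error of $x$ is $\lesssim g$. Put $a=-\ell(x^*)$. Then $a$ is at least the error of $x$, and $a\ge\Delta(x^*|x)$. If $\Delta(x^*|x)\le g$, then $a\le\zeta$. Otherwise choose $\sigma\in(0,1)$ with $\Delta(x+\sigma(x^*-x)|x)=g$. Then $\sigma a\le\zeta$, and $g\le C\sigma^2a$ by (1). Hence $a\le C\zeta^2/g$. In both cases $a\lesssim g$.

By (8) and (2), every $y\in S$ with $F(y)\le g$ now satisfies $\Delta(y|x)\le Kg$. It also satisfies $\ell(y)\le F(y)\le g$. So all such points lie in the polytope
$$Y=\{y\in S\cap Q(Kg):\ell(y)\le g\}.$$
On $Y$ we have $F=\ell+\Delta(\cdot|x)+(f(x)-\lambda^*)q\lesssim g$. Therefore $u_j=\max_Yz_j$ satisfies
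$$\mu_j(g)\le u_j\le\mu_j(Kg)\le K\mu_j(g).$$
Finally apply (c) and (d) to $Y$. By convexity $F\le\sigma Kg$ on $x^*+\sigma(Y-x^*)$, and $\sigma=1/(KK_1)$ gives the required point. ∎

**Lemma 6 (Long step).** Let numbers $\eta$ and $\alpha_j$ between $2^{-O(\Lambda)}$ and $K$ be given. Suppose that
$$z_j(x^*)\le\alpha_j,\qquad v_j\alpha_j\lesssim\eta\qquad\text{for all }j.\tag{10}$$
Then a point of $S$ of error $\lesssim\eta$ can be found cheaply.

*Proof.* Put
$$P=p+\eta\textstyle\sum_j(z_j/\alpha_j)^2,\qquad G=P-\lambda^*q .$$
By (7), $\nabla^2P\succeq2^{-O(\Lambda)}I$, and the coefficients of $P$ are bounded by $2^{O(\Lambda)}$. So Theorem 1 applies to $P-\lambda q$ whenever $|\lambda|\le2^{O(\Lambda)}$. It also applies to the restriction of $P$ to any hyperplane which meets $S$. By (8), (10) and completion of squares,
$$G(x^*)\le m\eta,\qquad\min G\ge-\textstyle\sum_j(v_j\alpha_j)^2/(4\eta)\ge-K\eta.\tag{11}$$

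*First we find $\bar x\in R^n$ with $G(\bar x)\lesssim\eta$.* If $q$ is constant, minimise $P$ within $\eta$. Otherwise let $\Sigma$ be the slab $\min_Sq\le q(x)\le\max_Sq$. Let $\hat x$ minimise $P/q$ on $\Sigma$, with value $\hat\lambda$. Then $\lambda^*-K\eta\le\hat\lambda\le\lambda^*+m\eta$. It suffices to find $\bar x$ with
$$1/2\le q(\bar x)\le2,\qquad P(\bar x)/q(\bar x)\le\hat\lambda+4\eta.\tag{12}$$

Minimise $P$ within $\eta$ on each of the two hyperplanes bounding $\Sigma$. Let $\lambda_0$ be the smaller of the two resulting values of $P/q$. Then perform $O(\log\Lambda)$ Dinkelbach steps: minimise $P-\lambda_iq$ on $R^n$ within $\eta$, and let $\lambda_{i+1}$ be the value of $P/q$ at the point found. Stop early if $q$ leaves $[1/2,2]$. Among all points found with $q\in[1/2,2]$, take one with the least ratio as $\bar x$.

Put $\delta=\lambda_0-\hat\lambda\le2^{O(\Lambda)}$. If $\delta\le4\eta$, then (12) holds already. Suppose $\delta>4\eta$. Then $\hat G=P-\hat\lambda q$ is at least $\delta/2$ on both hyperplanes. So $\hat x$ is interior to $\Sigma$, and $\hat G(\hat x)=0$ is the global minimum of the convex function $\hat G$.

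For any $x$ put $u=\hat G(x)/\delta$. If $q(x)\ne q(\hat x)$, the ray from $\hat x$ through $x$ meets one of the hyperplanes at a point $\hat x+\sigma(x-\hat x)$. Here $\sigma|q(x)-q(\hat x)|\le\theta$, and (1) gives $1/2\le C\max(\sigma,\sigma^d)u$. We fix $\theta$ so small that these inequalities imply
$$|q(x)-q(\hat x)|\le\tfrac18\max(u,u^{1/d}).\tag{13}$$

Write $\lambda_i=\hat\lambda+e_i\delta$, so that $e_0=1$. Suppose $0\le e_i\le1$, and let $x$ be the point found from $\lambda_i$. Comparison with $\hat x$ and (13) give
$$u\le\tfrac18e_i\max(u,u^{1/d})+\eta/\delta .$$
Hence $u\le1$, and $q(x)\in[1/2,2]$ by (13). Moreover
$$0\le e_{i+1}\le2u\le\max\big(4\eta/\delta,\ \tfrac12e_i^{d/(d-1)}\big)\le 1.$$
After $O(\log\Lambda)$ steps $e_i\le4\eta/\delta$, which is (12).

*Next we restore feasibility.* Let $\Delta_P$ be formed from $P$, and let $o$ minimise $G$. Then $\Delta_P(x|o)=G(x)-\min G$. By (11) and (2), both $\Delta_P(x^*|\bar x)$ and $\Delta_P(o|\bar x)$ are at most $K\eta$. Also $|\bar x|\le2^{O(\Lambda)}$ by strong convexity.

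Apply Lemma 2 to $\Delta_P(\bar x+h|\bar x)/(K\eta)$. This gives a parallelepiped $Q$ which contains $x^*$ and on which $\Delta_P(\cdot|\bar x)\lesssim\eta$. By (2) again, $G\lesssim\eta$ on $Q$. An LP call finds a point $y\in Q\cap S$, and
$$f(y)-\lambda^*\le F(y)\le G(y)\lesssim\eta.\qquad∎$$

**Proof of Theorem 2 under (6).** Stage $i$ begins with a point $x_i\in S$ of error at most $g_i$. Initially $x_0=0$ and $g_0=K$. The algorithm stops when $g_i\le\varepsilon/K$.

Lemma 5, applied to $(x_i,g_i)$, gives estimates of the numbers $\mu_j(g_i)$ and a point of error at most $g_i/2$. For $i\ge1$ put
$$\eta=\frac{g_i^3}{g_{i-1}^2},\qquad\mu_j^+=\frac{\mu_j(g_i)^3}{\mu_j(g_{i-1})^2},\qquad\nu_j^+=\frac{\nu_j(g_i)^3}{\nu_j(g_{i-1})^2},$$
so that $\mu_j^+\nu_j^+=\eta$. From the estimates of stages $i-1$ and $i$, compute $\alpha_j$ with $2\mu_j^+\le\alpha_j\lesssim\mu_j^+$. The numbers $\eta$ and $\alpha_j$ lie in the range required by Lemma 6.

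Run the procedure of Lemma 6. Since (10) may be false, abandon it if it exceeds its cost bound or cannot continue. Let $K_1\eta$ be the error which it guarantees under (10). Pass its output to Lemma 5 with $g=K_1\eta$. If a point is returned, its error is at most $\eta$ whether or not (10) holds. Take it as $x_{i+1}$ and put $g_{i+1}=\eta$. In all other cases, and for $i=0$, use the point of error at most $g_i/2$ and put $g_{i+1}=g_i/2$.

Every stage is cheap. Before termination, $L_i=\log(g_{i-1}/g_i)$ lies between 1 and $O(\Lambda)$. Call stage $i\ge1$ *good* if
$$z_j(x^*)\le2\mu_j^+\quad\text{and}\quad v_j\le2\nu_j^+\qquad\text{for all }j.$$
At a good stage (10) holds, so $L_{i+1}=2L_i$. Hence at most $O(\log\Lambda)$ good stages occur in succession.

Suppose that $z_j(x^*)>2\mu_j^+$ at stage $i$. The sequence
$$l_i=\log\big(2\mu_j(g_i)/z_j(x^*)\big)$$
is nonincreasing, and it is at least 1 by (9). At the stage in question,
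$$l_i<2(l_{i-1}-l_i)\le2L_i ,$$
where the second inequality holds because $\nu_j$ is nondecreasing. Thus $l_i=O(\Lambda)$ and $l_i<\frac23l_{i-1}$. For each $j$ this can happen only $O(\log\Lambda)$ times. The same argument applies to $v_j>2\nu_j^+$, with $\mu_j$ and $\nu_j$ interchanged.

So $O(m\log\Lambda)$ stages are not good, and there are $O(m\log^2\Lambda)$ stages in all. ∎

**Proof of Theorem 2 in general.** Let $[u_-,u_+]$ be the range of $1/q$ on $S$, and put
$$V(u)=\min\{f(x):x\in S,\ q(x)=1/u\}.$$
The Charnes–Cooper substitution $y=ux$ makes the constraints linear in $(y,u)$. It turns the objective into the convex function $u\,p(y/u)$. Hence $V$ is convex. The denominator is constant on each slice, so the case already proved evaluates $V(u)$ cheaply, from above, within $\varepsilon^3\Omega$.

Start with the interval $[a,b]=[\max(u_-,\varepsilon u_+),u_+]$. By convexity, the minimum of $V$ on it is at most $\lambda^*+\varepsilon\Omega$. While $b/a>1+\theta$, evaluate $V$ at
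$$u'=a^{3/4}b^{1/4},\qquad u''=a^{1/4}b^{3/4}.$$
Keep $[a,u'']$ if the first estimate is the smaller, and $[u',b]$ otherwise. By convexity, this raises the minimum over the interval by at most
$$\varepsilon^3\Omega\,(b-a)/(u''-u')\le C\varepsilon^2\Omega .$$

Each round multiplies $\log(b/a)$ by $3/4$, so there are $O(\log\Lambda)$ rounds. At the end, add the constraints $1/b\le q(x)\le1/a$ to (P1). After a scaling of $q$, assumption (6) holds, and we solve this problem. The total error is at most $C\varepsilon\Omega$. Increasing $\Lambda$ by a constant completes the proof. ∎

## 5. Some remarks

**Remark 1.** Suppose that the data of (P1) are integers of total binary length $L$. Then the sign of $\lambda^*$ can be decided exactly at a cost polynomial in $L$.

Indeed, by quantifier elimination [14], $\lambda^*$ is a root of a nonzero integer polynomial whose coefficients have at most $2^{\mathrm{poly}(L)}$ bits. So either $\lambda^*=0$ or $|\lambda^*|\ge2^{-2^{\mathrm{poly}(L)}}$. Also $\Omega\le2^{\mathrm{poly}(L)}$. It suffices to apply Theorem 2 with $\log\Lambda=\mathrm{poly}(L)$. At this accuracy a bound proportional to $\log(1/\varepsilon)$ is exponential.

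**Remark 2.** Linear programming is itself a case of (P1), and by Theorem 2 it is the only obstacle to a purely arithmetic bound. Any algorithm which solves linear programs with real data in polynomially many operations removes the LP calls from the theorem. A strongly polynomial algorithm for linear programming has been announced in [18]. It is not used here.

**Remark 3.** The theorems count operations on real numbers and give no bound on bit operations. The polynomials in the bounds depend on $d$ and have not been optimised. The proofs use convexity of $p$ outside $S$, and they do not cover nonlinear constraints.

## 6. Numerical example

The step of Lemma 3 is illustrated by the problem

Minimise $H(x,y)=(x-y-1)^2+(y-2)^4+\sigma y$, where $\sigma=4\cdot10^{-30}$.

The minimiser is $(3-10^{-10},\,2-10^{-10})$. From $(4,3)$, Newton's method multiplies $y-2$ by about $2/3$ in each step. After fifty steps its error still exceeds $10^{-36}$.

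Take
$$\xi(x,y)=\left(\frac x2-\frac y4-1,\ \frac{y-2}4\right),\qquad c=2\sigma .$$
Then
$$r=\xi\cdot\nabla H-H+c=-\tfrac34\sigma(y-2).$$
The linear equations $\xi=0$ give the point $(3,2)$. Its error is the difference between the values of $r$ at the minimiser and at $(3,2)$, namely $3\cdot10^{-40}$. The least squares problem of §3 finds a field whose residual has no larger coefficient norm than this one, without knowledge of the minimiser.

## 7. A note on the dependence on the accuracy

The following is the lower bound of Renegar [12] and Hochbaum [8], adapted to a model with square roots and LP calls.

**Theorem 3 (Lower bound)**

Consider the problem of minimising $x^4-8x$ on $[0,2]$. Any computation which starts from these data and the constants $0,1$, and attains relative error $2^{-\Lambda}$, has cost at least $c(\log\Lambda)^{1/3}$ for large $\Lambda$. Here $c>0$ is an absolute constant.

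*Proof.* Let the cost be $N$. A vertex returned by an LP call solves a square system of linear equations formed from the data of that call. So the output $x$ can be obtained from $0$ and $1$ by $J=O(N^3)$ arithmetic operations and square roots. Its degree over the rationals is a power of two not exceeding $2^J$, and its logarithmic Weil height is $O(2^J)$.

The minimiser $2^{1/3}$ has degree three. Hence $x-2^{1/3}$ is a nonzero algebraic number of degree at most $3\cdot2^J$ and logarithmic height $O(2^J)$. Liouville's inequality gives $|x-2^{1/3}|\ge2^{-O(4^J)}$. The error of $x$ is at least a constant times $(x-2^{1/3})^2$. Therefore $\Lambda=O(4^J)$. ∎

Thus the dependence on $\varepsilon$ in Theorem 2 is optimal up to a polynomial.
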